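\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\load}{\operatorname{load}}

\title{Statistically Efficient Rank-1 NMF for Any Missing Pattern\\ from Few Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-1 non-negative matrix factorization with the KL divergence has a rational closed formula only for special positions of missing values. The A1GM method reaches such positions by discarding observed entries. We determine, up to logarithmic factors, in how many different ways one must discard in order to lose almost no information. For every connected pattern with $m$ observed entries and $n$ rows and columns in total, the geometric mean of $(m/n)(\varepsilon^{-1}\log n)^{O(1)}$ closed formulas has asymptotic KL risk within a factor $1+\varepsilon$ of the exact optimum. On random patterns, $\Omega(m/(n\log n))$ formulas are necessary. The upper bound rests on a new theorem about weighted graphs. Kirchhoff expressed electrical flows as an average over all spanning trees. We prove that an average over trees of nearly linear total size attains the electrical energy, summed over the edges, up to a factor $1+\varepsilon$.
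\end{abstract}

\section{INTRODUCTION}

Tables of counts are commonly summarized by non-negative matrix factorization (NMF) \citep{lee}. The simplest summary has rank one. Under the Kullback--Leibler (KL) divergence, it is the product of the row and column sums divided by the total \citep{ho}, so no initial value, step size or stopping rule is needed.

Missing values destroy this formula. \citet{a1gm} gave a replacement for the case where the missing entries form a grid. Their method, A1GM, treats other inputs by discarding observed entries until a grid appears. It can discard a great deal, and they identify heavy missingness as a main limitation. Grids are not the only possible target: \citet{coons} classified all patterns that have a rational formula. This leaves a basic question. Is the loss of information an unavoidable price of solving only subproblems that have a closed formula?

We show that the answer depends on how many subproblems are used. With one, the loss is unavoidable. If half of the entries of a square matrix are missing at random, then every choice of what to discard multiplies the statistical error by $\Omega(n/\log n)$. On the other hand, one can discard in several ways and take the geometric mean of the answers, which again has rank one. We prove that the loss then becomes arbitrarily small on every pattern, while the total size of the subproblems remains nearly linear in the size of the data.

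Our subproblems are spanning trees of the graph of observed entries. By a theorem of \citet{kirchhoff}, the solution on a suitably random spanning tree is an unbiased estimate of the weighted least squares solution; see also \citet{bozoki}. Its variance can be polynomially large, because the tree has long paths. Low-stretch trees \citep{akpw,an} have short paths, but they are biased. Our key idea is to begin sampling a Kirchhoff tree, stop early, and finish with a low-stretch tree of the small graph that remains. We prove that the resulting bias is at most the bias measured in the small graph. No factor is lost in returning to the original graph.

Our contributions are the following.
\begin{itemize}
\item We prove a version of Kirchhoff's theorem with $(m/n)(\varepsilon^{-1}\log n)^{O(1)}$ trees for arbitrary positive weights (Theorem~\ref{th:trees}). The general bound that follows from volume sampling \citep{avron,dw} is $O(m/\varepsilon)$ trees.
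\item We deduce that discarding and averaging attains the asymptotic risk of the best rank-1 NMF up to a factor $1+\varepsilon$, for every missing pattern (Theorem~\ref{th:nmf}).
\item We show that, for fixed $\varepsilon$, the number of subproblems is optimal up to logarithmic factors. This holds even if all rational formulas and all regular rules of combination are allowed (Theorem~\ref{th:lower}).
\end{itemize}

\subsection{Notations and problem setup}

Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Running times count arithmetic operations.

\paragraph{Rank-1 missing NMF}
Let $E\subseteq[I]\times[J]$ be the set of observed positions of a matrix $\bX$. We regard $E$ as the edge set of a bipartite graph $G$ with $n=I+J\ge3$ vertices and $m$ edges, oriented from rows to columns. We assume that $G$ is connected, since components can be treated separately. The task is to minimize
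\[
D_E(\bX,\bY)=\sum_{e\in E}\Bigl(X_e\log\frac{X_e}{Y_e}-X_e+Y_e\Bigr)
\]
over positive rank-1 matrices $\bY=\bm w\otimes\bm h$. For positive data, we write $\bY^*$ for the minimizer.

\paragraph{Closed formulas}
A subset $H\subseteq E$ is \emph{rational} if the entries in $H$ of a minimizer of $D_H(\bX,\cdot)$ are rational functions of the data. The patterns used by A1GM are rational. So is every spanning tree $T$, because exactly one positive rank-1 matrix $\bY^T$ agrees with $\bX$ on $T$. If the tree path from row $i$ to column $j$ is $i=i_0,j_1,i_1,\dots,i_{r-1},j_r=j$, then
\begin{equation}\label{eq:tree}
Y^T_{ij}=\frac{X_{i_0j_1}X_{i_1j_2}\cdots X_{i_{r-1}j_r}}{X_{i_1j_1}\cdots X_{i_{r-1}j_{r-1}}}.
\end{equation}
Its two factors are obtained in $O(n)$ operations by traversing $T$.

\paragraph{Risk}
The KL cost is the negative log-likelihood of Poisson data, up to a constant. Fix a positive rank-1 matrix $\bL$, and let the $X_e$ be independent Poisson variables with means $\lambda\Lambda_e$. The \emph{risk} $\rho(\widehat\bY)$ of an estimator is the mean of the limiting distribution of $2D_E(\lambda\bL,\widehat\bY(\bX))$ as $\lambda\to\infty$. Data containing a zero have vanishing probability and do not affect the risk. The optimum has $\rho(\bY^*)=n-1$.

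\paragraph{Graphs and flows}
The following notation applies to any connected oriented multigraph with positive edge weights $\bm c$. Let $\cC\subseteq\mathbb R^E$ be the space of differences of vertex potentials, and let $\cZ=\cC^\perp$ be the space of circulations. For the graph of a pattern, $\cC$ consists of the entrywise logarithms of positive rank-1 matrices, restricted to $E$.

A \emph{projection} is an $E\times E$ matrix that has range $\cC$ and fixes each vector of $\cC$. Its row $e$ is a unit flow from the tail of $e$ to its head. A spanning tree $T$ gives the projection $\bP_T$ whose row $e$ is the signed indicator of the tree path between the ends of $e$. Let $\bPi_{\bm c}$ be the projection that is orthogonal for the inner product $\sum_e c_eu_ev_e$. Its rows are the electrical flows for the conductances $\bm c$. The corresponding Hilbert--Schmidt norm is
\[
\|\bM\|_{\bm c}^2=\sum_{e,f}\frac{c_e}{c_f}M_{ef}^2 .
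\]
For a projection, this is the weighted sum of the energies of its rows. In particular, $\|\bP_T\|_{\bm c}^2$ is the total stretch of $T$ for the edge lengths $1/c_e$. If $\bP$ is a projection, then $\bP-\bPi_{\bm c}$ vanishes on $\cC$, and hence
\begin{equation}\label{eq:pyth}
\|\bP\|_{\bm c}^2=n-1+\|\bP-\bPi_{\bm c}\|_{\bm c}^2 .
\end{equation}

\section{THE TREE AVERAGING METHOD}

Section~\ref{sec:trees} proves the theorem on graphs. Section~\ref{sec:nmf} applies it to NMF.

\subsection{Kirchhoff's theorem with few trees}\label{sec:trees}

The following theorem is our main result. The graph need not be bipartite.

\begin{theorem}[few trees suffice]\label{th:trees}
Let $G$ be a connected graph with $n\ge3$ vertices, $m$ edges and positive weights $\bm c$, and let $0<\varepsilon\le1$. There are spanning trees $T_1,\dots,T_k$ such that
\[
\Bigl\|\frac1k\sum_{a=1}^k\bP_{T_a}\Bigr\|_{\bm c}^2\le(1+\varepsilon)(n-1),
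\qquad
k=O\Bigl(\frac mn\cdot\frac{\log^{10}n}{\varepsilon^5}\Bigr).
\]
If $\kappa=\max_e c_e/\min_e c_e$, one can also take $k=O\bigl(\kappa(m/n)\varepsilon^{-2}\log^5n\bigr)$. A randomized algorithm finds such trees in expected time polynomial in $m$ and $1/\varepsilon$.
\end{theorem}

By Equation~\eqref{eq:pyth}, no average can have squared norm below $n-1$. We give the central inequality and the construction in the main text. The supporting estimates are proved in the Appendix.

\subsubsection{Tools from graph theory}

We use three published results. A \emph{Kirchhoff tree} is a random spanning tree $U$ with probability proportional to $\prod_{e\in U}c_e$.

\begin{itemize}
\item[(K)] \emph{Kirchhoff's theorem} \citep[Chapter 4]{lp}. We have $\E\bP_U=\bPi_{\bm c}$. In particular, $\tau_e=\Pr(e\in U)$ equals $(\bPi_{\bm c})_{ee}$, which is $c_e$ times the effective resistance between the ends of $e$. The $\tau_e$ sum to $n-1$.

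\item[(L)] \emph{Low-stretch trees} \citep{an}. A connected graph with $N$ vertices, $s$ edges and positive lengths has a spanning tree of total stretch $O(s\log N\log\log N)$, computable in polynomial time. The stretch of an edge is the tree distance between its ends divided by its length.

\item[(C)] \emph{Matrix Chernoff bound} \citep{tropp}. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $R$ and that their sum has mean $\mathbf I$. Then the least eigenvalue of the sum is below $1/2$ with probability at most $d\exp(-1/(8R))$.
\end{itemize}

Result (L) extends to multigraphs by deleting loops and subdividing each edge at its midpoint. We apply it only to multigraphs with at most $n$ vertices and $O(n\log n)$ edges. We write the resulting bound as $\alpha s$, where $\alpha\ge1$ and $\alpha=O(\log n\log\log n)$.

\subsubsection{Partial sampling and the transfer of bias}

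A \emph{state} consists of a forest $F\subseteq E$ and positive weights $\bm c'$ on $E\setminus F$. It describes the contracted multigraph $G/F$, in which we keep loops. Let $\nu=n-1-|F|$, and let $\tau_e$ now refer to $(G/F,\bm c')$. The initial state is $(\emptyset,\bm c)$.

\begin{definition}[query]
A query of an edge $g\notin F$ with strength $\gamma\in[0,1)$ succeeds with probability $\gamma\tau_g$. On success, $g$ is added to $F$. On failure, $c'_g$ is multiplied by $1-\gamma$.
\end{definition}

A query asks whether $g$ belongs to a hidden Kirchhoff tree, and a positive answer is reported only with probability $\gamma$. By Bayes' rule, the hidden tree, given all answers so far, is $F$ together with a Kirchhoff tree of $(G/F,\bm c')$. If we finish with some other random tree, we introduce a bias. The next proposition says that undoing the contractions does not amplify it.

\begin{proposition}[transfer of bias]\label{pr:transfer}
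Perform a bounded number of queries, chosen adaptively and possibly at random, and let $(F,\bm c')$ be the final state. Draw a spanning tree $T'$ of $G/F$ from any distribution that depends on the history $\mathcal H$ of the queries. Put $T=F\cup T'$ and
\[
b=\bigl\|\E[\bP_{T'}\mid\mathcal H]-\bPi_{\bm c'}\bigr\|_{\bm c'},
\]
where the matrices and the norm are those of $G/F$. Then
\[
\|\E\bP_T-\bPi_{\bm c}\|_{\bm c}^2\le\E\,b^2 .
\]
\end{proposition}

\begin{proof}
For a state $(F,\bm c')$, let $\cC_F$ consist of the vectors of $\cC$ that vanish on $F$. Restriction to $E\setminus F$ identifies $\cC_F$ with the potential differences of $G/F$, and $\cZ$ with its circulations. We may therefore give these spaces the Euclidean norms
\[
|\bm u|^2=\sum_{e\notin F}c'_eu_e^2\quad(\bm u\in\cC_F),
\qquad
|\bm x|^2=\sum_{e\notin F}x_e^2/c'_e\quad(\bm x\in\cZ).
\]
Fix a linear functional $\varphi$ on $E\times E$ matrices. For orthonormal bases $(\bm u_i)$ of $\cC_F$ and $(\bm x_j)$ of $\cZ$, set
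\[
V=\sum_{i,j}\varphi(\bm u_i\bm x_j^{\mathrm T})^2 .
\]
This depends on the state but not on the bases. We claim that a query does not increase $V$ in expectation.

If either space is zero, then $V$ is zero and remains so. Otherwise, let $g$ be the queried edge and write $\tau=\tau_g$. The rescaled spaces $\sqrt{\bm c'}\,\cC_F$ and $\cZ/\sqrt{\bm c'}$ are orthogonal complements in $\mathbb R^{E\setminus F}$. The coordinate vector of $g$ has squared projections $\tau$ and $1-\tau$ onto them. We can thus choose the bases so that
\[
c'_g\,\bm u_1(g)^2=\tau,\qquad \bm x_1(g)^2/c'_g=1-\tau,
\]
and all other basis vectors vanish at $g$. The query preserves orthogonality and affects only $\bm u_1$ and $\bm x_1$.
\begin{itemize}
\item It fails with probability $a=1-\gamma\tau$. The new squared norms are $|\bm u_1|^2=a$ and $|\bm x_1|^2=\tau+(1-\tau)/(1-\gamma)=a/(1-\gamma)$.
\item It succeeds with probability $\gamma\tau$. Then $\bm u_1$ is removed from the basis, and $|\bm x_1|^2=\tau$.
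\end{itemize}
After renormalizing, the term $(i,j)$ of $V$ is multiplied in expectation by at most
\[
\begin{array}{c|cc}
 & j=1 & j>1\\ \hline
i=1 & (1-\gamma)/a & 1\\
i>1 & (1-\gamma)+\gamma & 1
\end{array}
\]
Since $a\ge1-\gamma$, every entry is at most one. This proves the claim.

In the final state, let $U'$ be a Kirchhoff tree of $(G/F,\bm c')$, and put
\[
\bM=\E[\bP_{F\cup T'}-\bP_{F\cup U'}\mid\mathcal H].
\]
The rows of $\bM$ lie in $\cZ$ and its columns lie in $\cC_F$, so $\bM=\sum_{i,j}\mu_{ij}\bm u_i\bm x_j^{\mathrm T}$. The submatrix of $\bP_{F\cup T'}$ indexed by $E\setminus F$ is $\bP_{T'}$, and likewise for $U'$. Hence (K) gives
\[
\sum_{i,j}\mu_{ij}^2=\sum_{e,f\notin F}\frac{c'_e}{c'_f}M_{ef}^2=b^2,
\]
and therefore $\varphi(\bM)\le b\sqrt V$.

Unconditionally, $F\cup U'$ is a Kirchhoff tree of $(G,\bm c)$. Thus $\bM_0=\E\bM$ equals $\E\bP_T-\bPi_{\bm c}$. Take $\varphi$ to be the inner product with $\bM_0$ associated with $\|\cdot\|_{\bm c}$. The initial value of $V$ is then $\|\bM_0\|_{\bm c}^2$. The Cauchy--Schwarz inequality and the claim give
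\[
\|\bM_0\|_{\bm c}^2=\E\varphi(\bM)\le\sqrt{\E V}\sqrt{\E b^2}\le\|\bM_0\|_{\bm c}\sqrt{\E b^2}.\qedhere
\]
\end{proof}

\subsubsection{Completing the forest}

Proposition~\ref{pr:transfer} allows a crude completion. A squared bias of $\nu$ times a power of $\log n$ is harmless once $\nu$ is smaller than $n$ by a comparable factor. We must also keep paths short, including the parts that lie in $F$. We account for those parts by charging them to the remaining edges.

\begin{definition}[valid lengths]
Positive numbers $(\ell_e)_{e\notin F}$ are valid if every cycle $K$ of $G$ satisfies
\[
\sum_{e\in K}1/c_e\le\sum_{e\in K\setminus F}\ell_e .
\]
Their volume is $\Psi=\sum_{e\notin F}c'_e\ell_e$.
\end{definition}

Given a state and valid lengths, we complete $F$ as follows. If $\nu=0$, there is nothing to do. Otherwise, draw $s=\lceil16\nu\log(2n)\rceil$ independent edges of $G/F$ from the distribution
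\[
\pi_e=\frac12\Bigl(\frac{\tau_e}{\nu}+\frac{c'_e\ell_e}{\Psi}\Bigr),
\]
and give each drawn copy of $e$ the weight $\hat c_e=c'_e/(s\pi_e)$. Repeat the draw until the Laplacian of the sample is at least half that of $(G/F,\bm c')$ in the semidefinite order. This is the sparsification of \citet{ss}, with a second term added to $\pi_e$. Finally, let $T'$ be the tree given by (L) for the sample with lengths $1/\hat c_e$.

\begin{proposition}[completion]\label{pr:complete}
Suppose that $c'_e\ge\theta c_e$ for all $e\notin F$, where $\theta>0$, and put $\beta=68\alpha\log(2n)$. Each draw is accepted with probability at least $1/2$, and the completion satisfies
\[
b^2\le\beta\nu,
\qquad
\|\bP_{F\cup T'}\|_{\bm c}^2\le n-1+5\alpha\Psi/\theta .
\]
\end{proposition}

\subsubsection{Choosing the queries}

It remains to make $\nu$ small without making $\Psi/\theta$ large.

\paragraph{Comparable weights}
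Fix $\delta\in(0,1)$ and query every edge once with strength $1-\delta$. Equivalently, draw a Kirchhoff tree and obtain $F$ by erasing each of its edges independently with probability $\delta$. Let $\Delta$ be the largest number of edges on a path in $F$, and set every $\ell_e$ to $(1+\Delta)/\min_f c_f$.

\begin{proposition}[uniform queries]\label{pr:uniform}
These lengths are valid, we have $c'_e=\theta c_e$ with $\theta=\delta$, and
\[
\E\nu=\delta(n-1),\qquad \E\Psi/\theta=O(\kappa m\delta^{-1}\log n).
\]
\end{proposition}

\paragraph{Arbitrary weights}
When the weights vary widely, contracting a light edge can force heavy edges onto very long paths. We avoid this by tuning the strengths, so that each vertex contracts an incident edge with probability proportional to its weight.

Fix an integer $t\ge1$, and define $\gamma$ and $L$ by $1/\gamma=\lceil2tm\,e^t\rceil$ and $L=(2t+1)/\gamma$. Start with $\ell_e=1/c_e$, and repeat the following $2mt/\gamma$ times.
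\begin{enumerate}
\item Draw an edge $g\in E$ and one of its two ends uniformly. Skip this repetition if $g\in F$, if $g$ is a loop of $G/F$, or if $g$ has now been drawn more than $L$ times.
\item Let $v$ be the vertex of $G/F$ containing the chosen end, and let $d_v$ be the total $\bm c'$-weight of the non-loop edges at $v$. Query $g$ with strength $\gamma c'_g/(\tau_gd_v)$.
\item On success, add $\ell_g$ to the length of every other edge that was a non-loop edge at $v$ before the query.
\end{enumerate}

\begin{proposition}[adaptive queries]\label{pr:adaptive}
All strengths are at most $\gamma$. The final lengths are valid, we have $c'_e\ge\theta c_e$ with $\theta=e^{-2t-2}$, and
\[
\E\nu\le2e^{-t}(n-1),\qquad \E\Psi\le e^{2t}m .
\]
\end{proposition}

\subsubsection{Derivation of Theorem~\ref{th:trees}}

Use adaptive queries with $t=\lceil\log(8\beta/\varepsilon)\rceil$, or uniform queries with $\delta=\varepsilon/(4\beta)$, and complete the forest to a tree $T$. In both cases, Propositions~\ref{pr:transfer}--\ref{pr:adaptive} give
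\begin{equation}\label{eq:both}
\|\E\bP_T-\bPi_{\bm c}\|_{\bm c}^2\le\beta\,\E\nu\le\frac\varepsilon4(n-1),
\qquad
\E\|\bP_T\|_{\bm c}^2\le Bm .
\end{equation}
For adaptive queries, $B=O(\alpha e^{4t})=O(\varepsilon^{-4}\log^{10}n)$. For uniform queries, $B=O(\alpha\kappa\delta^{-1}\log n)=O(\kappa\varepsilon^{-1}\log^5n)$. We use whichever bound is smaller. Thus a single distribution on trees has both low stretch and small bias.

Let $\overline\bP$ be the average of $k=\lceil4Bm/(\varepsilon(n-1))\rceil$ independent copies of $\bP_T$. Splitting its error into bias and variance gives
\[
\E\|\overline\bP-\bPi_{\bm c}\|_{\bm c}^2\le\frac\varepsilon4(n-1)+\frac{Bm}{k}\le\frac\varepsilon2(n-1).
\]
By Markov's inequality and Equation~\eqref{eq:pyth}, the bound of Theorem~\ref{th:trees} holds with probability at least $1/2$. We check it and repeat if necessary. There are polynomially many queries, each of which needs one effective resistance. The completions and the check also take expected polynomial time. \qed

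\medskip
Theorem~\ref{th:trees} has an exact statistical reading. Suppose that differences of unknown vertex values are measured along the edges, with uncorrelated centered errors of variances $1/c_e$. The weighted mean squared error of a projection $\bP$ is then $\|\bP\|_{\bm c}^2$. Hence the average of $k$ tree interpolations is within a factor $1+\varepsilon$ of weighted least squares. This covers two-way additive models and ranking from pairwise differences.

\subsection{Application to rank-1 missing NMF}\label{sec:nmf}

We call an estimator \emph{regular} if it is a differentiable map from positive data to positive rank-1 matrices, commutes with multiplication by positive scalars, and reproduces all positive rank-1 data. For such an estimator, the Jacobian of $(\log\widehat Y_e)_{e\in E}$ with respect to $(\log X_e)_{e\in E}$ at $\bL$ is a projection. Indeed, its range lies in $\cC$, and it fixes $\cC$.

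\begin{proposition}[risk of a regular estimator]\label{pr:risk}
A regular estimator with Jacobian $\bP$ has risk $\|\bP\|_{\bL}^2$. The limiting distribution of $2D_E(\bX,\widehat\bY)$ has mean $m-n+1+\|\bP-\bPi_{\bL}\|_{\bL}^2$. The optimum $\bY^*$ is regular, with Jacobian $\bPi_{\bL}$.
\end{proposition}

The right weights for Theorem~\ref{th:trees} are therefore the unknown means. Rounded data serve equally well, which leads to the following method.

\paragraph{Algorithm 1 (tree averaging)} The input consists of positive data $\bX$ on $E$ and $\varepsilon\in(0,1]$.
\begin{enumerate}
\item Draw $\omega$ uniformly from $[0,1)$. Obtain $c_e$ by rounding $X_e/\sum_fX_f$ down to a number $(1+\varepsilon/3)^{r+\omega}$ with $r\in\mathbb Z$.
\item Find trees $T_1,\dots,T_k$ by Theorem~\ref{th:trees}, with weights $\bm c$ and accuracy $\varepsilon/3$.
\item For each $a$, compute the factors $\bm w^{(a)}\otimes\bm h^{(a)}=\bY^{T_a}$ from the entries in $T_a$ alone.
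\item Return the entrywise geometric means $\bm w=\bigl(\prod_a\bm w^{(a)}\bigr)^{1/k}$ and $\bm h=\bigl(\prod_a\bm h^{(a)}\bigr)^{1/k}$.
\end{enumerate}

\begin{theorem}[efficiency on every pattern]\label{th:nmf}
For every connected pattern and every positive rank-1 matrix $\bL$, the output $\widehat\bY=\bm w\otimes\bm h$ of Algorithm~1 satisfies
\[
\rho(\widehat\bY)\le(1+\varepsilon)\,\rho(\bY^*).
\]
The limiting distribution of $2D_E(\bX,\widehat\bY)$ has mean at most $m-n+1+\varepsilon(n-1)$, compared with $m-n+1$ for $\bY^*$. Steps~3 and~4 use $O(m\varepsilon^{-5}\log^{10}n)$ operations.
\end{theorem}

\begin{proof}
For almost every $\omega$, none of the numbers $\Lambda_e/\sum_f\Lambda_f$ is a rounding boundary. With probability tending to one, Step~1 then returns the rounding of these numbers. In computing limits we may therefore treat the trees as independent of $\bX$, and assume that $\Lambda_e/\Lambda_f\le(1+\varepsilon/3)c_e/c_f$ for all $e,f$.

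Given the trees, we have $\log\widehat\bY=\overline\bP\log\bX$ on $E$, where $\overline\bP=\frac1k\sum_a\bP_{T_a}$. This is a regular estimator, and
\[
\|\overline\bP\|_{\bL}^2\le(1+\varepsilon/3)\|\overline\bP\|_{\bm c}^2\le(1+\varepsilon/3)^2(n-1)\le(1+\varepsilon)(n-1).
\]
Apply Proposition~\ref{pr:risk} and Equation~\eqref{eq:pyth}, and average over the trees. Steps~3 and~4 take $O(kn)$ operations.
\end{proof}

\paragraph{Relation to volume sampling and oblivious routing}
Drawing a Kirchhoff tree is volume sampling for the incidence matrix of a graph. The bounds of \citet{avron} and \citet{dw} give $\E\|\bP_U\|_{\bm c}^2\le(n-1)(m-n+2)$, so $O(m/\varepsilon)$ independent trees suffice. For fixed $\varepsilon$, Theorem~\ref{th:trees} saves a factor $n$ up to logarithms. Tree-based oblivious routing \citep{er} approximates the optimal energy for all demands simultaneously, but within a polylogarithmic factor. \citet{ks} show that a few reweighted Kirchhoff trees approximate the Laplacian. Their result averages the equations, which must still be solved jointly, whereas ours averages the solutions. Revealing a random tree gradually is a standard martingale technique; see \citet{ks} and the localization schemes of \citet{ce}. The new ingredients here are the inequality of Proposition~\ref{pr:transfer} and the queries of Proposition~\ref{pr:adaptive}.

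\section{LOWER BOUNDS}

We now compare tree averaging with the other ways of using closed formulas on sub-patterns. In this section all weights are one, and we omit them from the norm.

\subsection{Arbitrary rational sub-patterns}

\begin{theorem}[many formulas are necessary]\label{th:lower}
Let $I=J=n/2$, and let $\bL$ be the all-one matrix. Observe each position independently with probability $q$, where $64(\log n)/n\le q<1$. With probability $1-O(1/n)$, the pattern is connected and has the following two properties.
\begin{enumerate}
\item Every rational sub-pattern has at most $4n\log n/\log(1/q)$ entries.
\item For every $k$, every regular estimator that reads only the entries of $k$ fixed rational sub-patterns satisfies
\[
\frac{\rho(\widehat\bY)}{\rho(\bY^*)}\ge\frac{(n-1)\,q\log(1/q)}{32\,k\log n}.
\]
\end{enumerate}
\end{theorem}

The sub-patterns may be chosen with full knowledge of $E$ and $\bL$. The proof is in the Appendix. For $q=1/2$, a single formula retains only $O(n\log n)$ of the $\Theta(n^2)$ observations, and it multiplies the risk by $\Omega(n/\log n)$. Thus no better choice of a single rational sub-pattern can remove the limitation of A1GM.

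Since $m$ is concentrated around $qn^2/4$, coming within a factor two of the optimal risk requires $k=\Omega(m/(n\log n))$ whenever $q\le1/2$. It requires $k=\Omega(m/n)$ when $q\le n^{-1/10}$. For fixed $\varepsilon$, Theorem~\ref{th:nmf} matches these bounds up to logarithmic factors.

\subsection{Averages of trees}

A logarithmic factor is also necessary in Theorem~\ref{th:trees}. Suppose that all cycles of $G$ have length at least $r$, and let $\overline\bP$ be the average of $k$ tree projections. Its entries are multiples of $1/k$, so $\overline P_{ef}^{\,2}\ge|\overline P_{ef}|/k$. Row $e$ sends $1-\overline P_{ee}$ units of flow between the ends of $e$ without using $e$, and hence over a distance of at least $r-1$. As $\overline\bP$ has trace $n-1$,
\[
\|\overline\bP\|^2\ge\frac{(r-1)(m-n+1)}{k}.
\]
Cubic bipartite graphs of logarithmic girth therefore need $k=\Omega(\log n)$ trees, although $m/n=3/2$.

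The same argument explains why the risk is measured on observed entries. An average of $k$ paths between vertices at distance $d$ has energy at least $d/k$. In a square grid graph, a row and a column can be at distance $\Omega(\sqrt n)$ while their effective resistance is $O(\log n)$. Predicting that missing entry with nearly optimal variance requires $\Omega(\sqrt n/\log n)$ trees.

\section{CONCLUSION}

We have determined, up to logarithmic factors, how many closed formulas on sub-patterns are needed for statistically efficient rank-1 NMF. One formula can lose nearly all of the information, and about $m/n$ formulas retain nearly all of it on every pattern. The proof constructs a random spanning tree that has polylogarithmic average stretch and whose mean is close to the electrical projection.

The result has limitations. The KL guarantee is asymptotic in the counts, and Equation~\eqref{eq:tree} needs positive entries. Evaluating the formula takes nearly linear time, but we prove only a polynomial bound for choosing the trees. We have run no experiments, and we claim no speed advantage over iterative methods, which solve graph least squares and matrix scaling in almost linear time \citep{st,ckl}. The optimal powers of $\log n$ and $1/\varepsilon$ remain open. So does the existence of an exactly unbiased distribution in Equation~\eqref{eq:both} with polylogarithmic $B$ for unweighted graphs.

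\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{pr:complete} (completion)]
First suppose that $\nu\ge1$. Normalize the Laplacian of $(G/F,\bm c')$ to be the identity on its $\nu$-dimensional range. A drawn copy of $e$ contributes a positive semidefinite matrix of norm $\tau_e/(s\pi_e)\le2\nu/s$, and the sum has mean $\mathbf I$. By (C), a draw is rejected with probability at most $\nu\exp(-s/(16\nu))\le1/2$. Since $T'$ uses only drawn edges, conditioning on acceptance gives
\begin{equation}\label{eq:marginal}
\Pr(f\in T')\le2s\pi_f .
\end{equation}
Here and below, probabilities are conditional on the history of the queries.

For $f\in T'$, let $\load(f)$ be the total $\bm c'$-weight of the edges whose path in $T'$ uses $f$. Put $\load(f)=0$ for $f\notin T'$. Then $\load(f)$ is the weight of the cut defined by $T'-f$. In an accepted sample, this cut has $\hat{\bm c}$-weight at least $\load(f)/2$. The total stretch of $T'$ in the sample is the sum, over $f\in T'$, of this $\hat{\bm c}$-weight divided by $\hat c_f$. It is at most $\alpha s$ by (L). Substituting $\hat c_f=c'_f/(s\pi_f)$ yields
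\begin{equation}\label{eq:load}
\sum_f\frac{\pi_f\load(f)}{c'_f}\le2\alpha .
\end{equation}

Column $f$ of $\bP_{T'}$ is zero unless $f\in T'$. Equation~\eqref{eq:pyth}, the Cauchy--Schwarz inequality, and Equations~\eqref{eq:marginal} and~\eqref{eq:load} therefore give
\[
b^2\le\|\E\bP_{T'}\|_{\bm c'}^2
\le\sum_f\Pr(f\in T')\,\frac{\E\load(f)}{c'_f}
\le4\alpha s\le\beta\nu .
\]
The definition of $\pi_f$ also gives $\ell_f\le2\Psi\pi_f/c'_f$. Hence, by Equation~\eqref{eq:load},
\begin{equation}\label{eq:length}
\sum_f\ell_f\load(f)\le4\alpha\Psi .
\end{equation}
If $\nu=0$, then $T'$ is empty, $b=0$, and Equation~\eqref{eq:length} is trivial.

Each edge of $T=F\cup T'$ has stretch one. For $e\notin T$, apply validity to the unique cycle of $T+e$. It shows that the stretch of $e$ is at most $c_e$ times the sum of $\ell_e$ and the $\ell$-length of its path in $T'$. Using $c_e\le c'_e/\theta$ and summing, we obtain
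\[
\|\bP_T\|_{\bm c}^2\le n-1+\frac1\theta\Bigl(\Psi+\sum_f\ell_f\load(f)\Bigr)\le n-1+\frac{5\alpha\Psi}{\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:uniform} (uniform queries)]
Every edge outside $F$ has failed exactly one query, so $c'_e=\delta c_e$. The number $\nu$ counts the erased tree edges, so its mean is $\delta(n-1)$.

A cycle with $r$ edges outside $F$ has $r\ge1$. Its other edges form at most $r$ paths in $F$, so it has at most $r(1+\Delta)$ edges in total. This proves validity. Also, $\Psi/\theta\le\kappa m(1+\Delta)$.

A tree has at most $n^2$ paths, and a path with $h$ edges survives the erasures with probability $(1-\delta)^h$. Therefore
\[
\E\Delta\le\sum_{h\ge1}\min\{1,n^2e^{-\delta h}\}=O(\delta^{-1}\log n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:adaptive} (adaptive queries)]
\emph{Strengths and weights.} Identifying all vertices other than $v$ cannot increase the effective resistance between the ends of $g$, and it makes that resistance $1/d_v$. Thus $\tau_g\ge c'_g/d_v$, and the strength is at most $\gamma$. Each edge is queried at most $L$ times. Since $\gamma\le1/2$ and $(2t+1)\gamma\le1$,
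\[
c'_e/c_e\ge(1-\gamma)^L\ge\exp\bigl(-(\gamma+\gamma^2)L\bigr)\ge e^{-2t-2}.
\]

\emph{Validity.} The initial lengths are valid. The non-loop edges at $v$ form a cut of $G$ that is disjoint from $F$. A cycle through $g$ contains another edge of this cut, and on success the length of that edge increases by $\ell_g$. Hence $\sum_{e\in K\setminus F}\ell_e$ never decreases, for any cycle $K$.

\emph{Volume.} Initially $\Psi=m$. A query succeeds with probability $\gamma c'_g/d_v$ and then increases $\Psi$ by at most $\ell_gd_v$. A failure does not increase $\Psi$. Averaging over the $2m$ choices of an edge and an end, one repetition increases $\Psi$ by at most $\gamma\Psi/m$ in expectation. At the end,
\[
\E\Psi\le m(1+\gamma/m)^{2mt/\gamma}\le e^{2t}m .
\]

\emph{Number of vertices.} First consider the process without the limit $L$. If $\nu\ge1$, one repetition contracts an edge with probability
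\[
\frac1{2m}\sum_v\ \sum_{g\text{ non-loop at }v}\frac{\gamma c'_g}{d_v}=\frac{\gamma(\nu+1)}{2m}.
\]
Thus $\E\nu$ is multiplied by at most $1-\gamma/(2m)$ in each repetition, and its final value is at most $e^{-t}(n-1)$.

Under the natural coupling, the two processes agree unless some edge is drawn more than $L$ times. The number of draws of a fixed edge is binomial, with mean $2t/\gamma$ and variance at most $2t/\gamma$. By Chebyshev's inequality, it exceeds $L$ with probability at most $2t\gamma$. The processes therefore differ with probability at most $2t\gamma m\le e^{-t}$. Since $\nu\le n-1$ always, the process with the limit has $\E\nu\le2e^{-t}(n-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:risk} (risk of a regular estimator)]
The vector $\sqrt\lambda\,(\log X_e-\log(\lambda\Lambda_e))_e$ converges in distribution to a vector $\bm\zeta$ of independent centered Gaussians with variances $1/\Lambda_e$. By scaling and the delta method, the corresponding vector for $\widehat\bY$ converges jointly to $\bP\bm\zeta$. Write $|\bm u|_{\bL}^2=\sum_e\Lambda_eu_e^2$. Expanding the KL divergence to second order gives the limits in distribution
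\[
2D_E(\lambda\bL,\widehat\bY)\to|\bP\bm\zeta|_{\bL}^2,
\qquad
2D_E(\bX,\widehat\bY)\to|\bm\zeta-\bP\bm\zeta|_{\bL}^2 .
\]
The second limit equals $|(\mathbf I-\bPi_{\bL})\bm\zeta|_{\bL}^2+|(\bP-\bPi_{\bL})\bm\zeta|_{\bL}^2$ by orthogonality. For every matrix $\bM$ we have $\E|\bM\bm\zeta|_{\bL}^2=\|\bM\|_{\bL}^2$. Since $\mathbf I-\bPi_{\bL}$ is an orthogonal projection of rank $m-n+1$, both formulas follow.

For positive data, the cost is strictly convex and coercive as a function of $\log\bY\in\cC$. Its minimizer is characterized by $\bX-\bY^*\in\cZ$, and the implicit function theorem shows that $\bY^*$ is regular. Differentiating this condition at $\bL$ shows that $(\Lambda_e(\bm u-\bP\bm u)_e)_e\in\cZ$ for every $\bm u$. This means that $\bP=\bPi_{\bL}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower} (many formulas are necessary)]
\citet{coons} prove that a pattern is rational if and only if every cycle of length at least six in its bipartite graph has at least two chords. By \citet{bm}, such a graph can be built one vertex at a time. Each new vertex is isolated, is joined to exactly one old vertex, or has the same neighbors as an old vertex. There are at most $n!$ orders and at most $2n$ choices at each step, so there are at most $(2n^2)^n$ rational patterns.

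A fixed pattern with more than $4n\log n/\log(1/q)$ entries is contained in $E$ with probability at most $n^{-4n}$. A union bound proves the first assertion.

In the complete bipartite graph, every edge has effective resistance $(n-1)/(n/2)^2\le4/n$. Apply (C) with $R=4/(qn)$. Except with probability $n\exp(-qn/32)\le1/n$, the Laplacian of $G$ is at least $q/2$ times that of the complete bipartite graph. In that case $G$ is connected, and $\tau_f\le8/(qn)$ for every $f\in E$.

Let $H$ be the union of the $k$ sub-patterns, and let $\bP$ be the Jacobian of the estimator. Its columns $\bm p_f$ lie in $\cC$ and vanish for $f\notin H$. On $\cC$, the $f$th coordinate functional has norm $\sqrt{\tau_f}$. Consequently,
\[
n-1=\operatorname{tr}\bP\le\sum_{f\in H}\sqrt{\tau_f}\,|\bm p_f|\le\Bigl(\sum_{f\in H}\tau_f\Bigr)^{1/2}\|\bP\| .
\]
The first assertion gives $\sum_{f\in H}\tau_f\le32k\log n/(q\log(1/q))$. By Proposition~\ref{pr:risk}, $\rho(\widehat\bY)=\|\bP\|^2$ and $\rho(\bY^*)=n-1$. The second assertion follows.
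\end{proof}

\end{document}
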